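# Multi-Tier Rank Mapper: normalization-free clustering of a few expression profiles at the optimal detection exponent

Claude

*Autonomous unpublished manuscript*

Clustering of gene expression profiles usually starts with a normalization, and the subgroups that are reported can depend on which one is used. Two-Tier Mapper was designed to remove this dependence in studies with very few samples, but its evidence on this point is empirical. We prove that the goal can be reached at a cost that is only polylogarithmic in the number $n$ of genes. Each sample may be distorted by its own arbitrary increasing function. Each gene may have its own unknown continuous distribution, and genes may be dependent within modules of bounded size. We construct a polynomial-time method that uses only within-sample ranks. It recovers all subgroups exactly as soon as any two of them differ in the ordering of about $\sqrt n\log^4 n$ disjoint gene pairs. Four samples per subgroup suffice. With a bounded number of samples, no method can succeed with $o(\sqrt n)$ such pairs, even on perfectly normalized data. The proof rests on a second result: two replicates determine their relative normalization up to a polylogarithmic error, whatever the distributions of the genes.

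## 1 Introduction

An expression study often measures thousands of genes in a handful of samples. The samples are not on a common scale, and there are too few of them to estimate the distribution of any single gene.

Mapper [1] has been used to find subgroups in such data [2], but its statistical theory concerns a growing number of samples [3]. Jeitziner et al. [4] introduced Two-Tier Mapper (TTMap) for small studies. It surrounds the controls by a hyperrectangle, counts mismatches between the deviations of the test samples, and links two samples when the count is below an automatic threshold. They observed that the clusters barely change under renormalization, removal of controls, or subselection of genes. Their theorems concern a persistence descriptor under small perturbations, and do not say when the clusters are the true subgroups.

Two remedies for the scale problem are in common use. One is to estimate the distortions, by matching quantiles [5] or genes of nearly constant rank [6]. The other is to use ranks only, as in classifiers based on disjoint pairs of genes whose order differs between classes [7, 8], or on a learned set of reference genes [9]. Both face the same difficulty: noise in one gene moves the ranks of many others.

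The available detection limits do not cover this situation. Those for sparse clustering assume Gaussian data on a known scale [10, 11]. Two-sample tests for rankings [12, 13] use fixed kernels or pairwise comparison frequencies. Rank-based higher criticism [14] allows a separate scale for each sample, but its null hypothesis gives all items the same distribution, and its power guarantee needs more than logarithmically many samples. To our knowledge, no earlier result determines the signal needed when the scales and the gene distributions are both unknown and the number of samples is bounded.

Here, we determine it up to logarithmic factors. Our method, Multi-Tier Rank Mapper (MTRMap), i) is exactly invariant under increasing transformations of the samples, ii) needs no model for the distribution of any gene, iii) recovers the subgroups from four samples each, and iv) attains the best exponent possible even for a known normalization.

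## 2 Results

### 2.1 Method description

#### 2.1.1 Overview

The input consists of $K$ unlabelled samples of $n$ genes. A control group, if there is one, is treated as one of the subgroups. The only other input is an upper bound $D$ on the size of a module of dependent genes, with $D=1$ for independent genes. Put
$$\ell=\lceil\log_2 n\rceil,\qquad L=100D\ell,\qquad \varepsilon=64\,\ell^{5/2}\sqrt{Dn}.$$

The method has two parts. The first aligns two samples, called *pilots*, and assigns a range of ranks to every gene. The second covers the rank axis by windows at $\ell$ tiers and counts weighted mismatches inside each window. Every pair of pilots is tried.

#### 2.1.2 Symmetry alignment

Let $r(x)$ and $r'(x)$ be the ranks of gene $x$ in the pilots $P$ and $P'$. The scatter plot of two replicates is statistically symmetric about the diagonal, so we look for the diagonal by testing symmetry. Interval tests of symmetry were used for location estimation by Compton and Valiant [15].

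Write $J^{[e]}$ for the interval $J$ extended by $e$ on both sides. For ranks $a,b$, let
$$\nu_{ab}(J_1,J_2)=\#\{x:\ r(x)-a\in J_1,\ r'(x)-b\in J_2\}.$$
Call $(a,b)$ a *centre* if, for all $t\ge10^4L$ and all closed intervals $J_1,J_2\subseteq[-t,t]$,
$$\sqrt{\nu_{ab}(J_1,J_2)}\le\sqrt{\nu_{ab}\big(J_2^{[7\sigma]},J_1^{[7\sigma]}\big)}+2\sqrt L,\qquad \sigma=\sqrt{tL}.\tag{1}$$
Let $\hat g(b)$ be the least $a$ such that $(a,b)$ is a centre, or $b$ if there is none.

The *range* $B_x$ of gene $x$ is the integer interval with endpoints $r(x)$ and $\hat g(r'(x))$. The product of the ranges replaces the hyperrectangle of TTMap.

#### 2.1.3 Multi-tier mismatch distance

For an integer interval $W\subseteq\{1,\dots,n\}$, set
$$S(W)=\{x:r(x)\in W\},\qquad S^*(W)=\{x:B_x\subseteq W\},\qquad N(W)=|S^*(W)|.$$
At tier $s=1,\dots,\ell$, cut $\{1,\dots,n\}$ from left to right into *cells*, each as long as possible subject to $N(\text{cell})\le2^s$. Merge consecutive cells in pairs, in both possible ways, leaving an unpaired end cell alone. This gives $2\ell$ partitions in total. Their members, counted with multiplicity, are the *windows*.

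For a sample $X$ and a set $S$ of genes, let $r_S(x)=\#\{z\in S:X_z\le X_x\}$. Take a window with $N=N(W)\ge2$, and write $S=S(W)$, $S^*=S^*(W)$, $w=|W|$ and $\lambda=\sqrt{w/N}$. Let $R$ be the set of the $N$ ranks $r_S(x)$, $x\in S^*$, computed in the pilot $P'$. The window carries three families of binary features of $X$.

| | Feature | Indices | Weight |
|---|---|---|---|
| (F1) | $\mathbf 1\{r_S(x)\le\tau\}$ | $x\in S^*,\ \tau\in R$ | $1/N$ |
| (F2) | $\mathbf 1\{r_{S^*}(x)\le\tau\}$ | $x\in S^*,\ 1\le\tau\le N$ | $\lambda/N$ |
| (F3) | $\mathbf 1\{0<r_{S^*}(x)-r_{S^*}(z)\le i\}$ | $x,z\in S^*,\ 1\le i\le n$ | $\lambda/(i(i+1))$ |

Family (F2) gives Spearman's footrule. Family (F3) is a thresholded form of the Charikar–Krauthgamer embedding of the Ulam metric [16]. The factor $\lambda$ amplifies windows in which a few stable genes are hidden among many variable ones.

With $\omega_f$ the weight of feature $f$, the *mismatch distance* is
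$$d(X,X')=\sum_f\omega_f\,|f(X)-f(X')|.$$
For four distinct samples other than the pilots, define
$$\begin{aligned}T&=\tfrac12\big[d(X,Z')+d(X',Z)-d(X,Z)-d(X',Z')\big]\\&=\sum_f\omega_f\,\big(f(X)-f(X')\big)\big(f(Z)-f(Z')\big).\end{aligned}\tag{2}$$
This is an energy statistic [17]. As in [18], two samples are compared through their distances to others.

The graph $\mathcal G$ joins $X$ and $X'$ when $|T|\le\varepsilon$ for every choice of four further distinct samples $P,P',Z,Z'$. The output is then formed as in [4]. The global clusters are the components of $\mathcal G$, and the local clusters are the components of its restrictions to the quartiles of a filter function.

### 2.2 Theoretical aspects

Call a pair of genes $\delta$-*reversed* between two subgroups if the probability that the first exceeds the second differs by at least $\delta$. The following statements are made precise and proved in the *Online Methods*.

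- *Alignment* (Theorem 4.3). If the pilots are replicates, the values $y,y'$ matched by $\hat g$ satisfy $\sum_x(F_x(y)-F_x(y'))^2=O(D\log^3n)$, where $F_x$ is the distribution function of gene $x$.
- *Exact recovery* (Theorem 4.9). Suppose that every subgroup has at least four samples, and that any two subgroups have $C\delta^{-7}D^{5/2}\sqrt n\log^4n$ disjoint $\delta$-reversed pairs. Then, with high probability, $\mathcal G$ is the disjoint union of the complete graphs on the subgroups.
- *Stability* (Corollary 4.10). The subgroups found are unchanged by renormalization, by removal of samples, and by random subselection of genes.
- *Optimality* (Theorem 4.11). For bounded $K$, every method needs order $\sqrt n$ reversed pairs, even if $\delta=1$ and there is no distortion.

### 2.3 Comparison with standard pipelines

Three examples with independent genes show why the usual tools do not give these results.

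*Quantile normalization can create mismatches.* Let gene $x<n$ be uniform on $[2x,2x+\frac12]$, and let gene $n$ be uniform on $[0,\frac12]\cup[2n,2n+\frac12]$. With probability $1/2$, gene $n$ is first in one of two replicates and last in the other. All $n$ ranks then differ. After quantile normalization, the replicates differ by at least $3/2$ in every gene, which exceeds the default cutoff of TTMap.

*Quantile normalization aligns poorly.* Let half of the genes be uniform on $[0,1]$, and let each of the others be uniform on its own subinterval of length $2/n$. The medians of two replicates differ by order $n^{-1/2}$, so order $\sqrt n$ of the narrow genes lie between them. Matching equal ranks therefore gives a squared error of order at least $\sqrt n$, against $\log^3n$ for $\hat g$.

*Classical rank distances miss a linear signal.* Let half of the genes be uniform on $[-1,0]$, and give the others disjoint positive supports. Obtain a second subgroup by exchanging neighbouring positive supports in pairs. There are then $n/4$ disjoint $1$-reversed pairs. They add at most $n/2$ to the Kendall, footrule or squared Spearman distance, whereas the first half contributes an asymptotically normal term with standard deviation of order at least $n^{3/2}$ [19]. A sample is thus closer to a given replicate than to a given member of the other subgroup with probability tending to $1/2$.

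## 3 Discussion

For fixed $\delta$, $D$ and $K$, the number of reversed pairs needed to find subgroups of at least four samples is $n^{1/2+o(1)}$, whether or not the normalization is known. The three kinds of stability reported for TTMap can therefore be guaranteed together at almost no statistical cost. With $D=1$, the result also gives a two-sample test for arbitrary independent random utility models that uses only six rankings.

The theorem identifies an exponent. Its constants and logarithms are too large to give a guarantee at the size of a mammalian transcriptome, and we report no experiments. The powers of $\delta$ and $D$ have not been optimized. One sample in a subgroup is provably too few, and we do not know whether two subgroups of two or three samples each can always be separated at the same exponent.

Variation shared by all genes is covered only when it acts as an increasing transformation of the sample. Gene-specific batch effects are not covered. Some restriction on dependence is unavoidable, since a mixture of two subgroups is itself a single law with dependent genes. Topaz [20] documents this issue for published Mapper subtypes.

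## 4 Online Methods

### 4.1 Data model

Throughout, $n\ge4$ and $K\le n$. The genes are divided into unknown *modules* of size at most $D$. A *profile law* is a law on $\mathbb R^n$ with independent modules, continuous marginals, and almost surely no ties. Integer counts fit this description after adding independent uniform variables on $(0,1)$, which amounts to breaking ties at random.

The samples are independent and are divided into unknown *subgroups*. The samples of a subgroup $A$ share a profile law $\mathbb P_A$, with marginal distribution functions $F^A_x$. Each sample is observed after a strictly increasing function has been applied to its coordinates. These functions are arbitrary and may depend on all the data. They do not change the ranks, so the proofs work with the undistorted values.

**Definition 4.1.** Genes $j,k$ in different modules form a $\delta$-*reversed pair* for $A,B$ if
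$$|\mathbb P_A(X_j>X_k)-\mathbb P_B(X_j>X_k)|\ge\delta.$$
The subgroups are $(m,\delta)$-*separated* if they have $m$ disjoint $\delta$-reversed pairs.

The left side is the score of [7]. The remaining genes may differ between $A$ and $B$ in any way. In the simulations of [4], a gene shifted by $\Delta$ and an unshifted gene, both of variance $\sigma^2$, form a reversed pair relative to the controls, with $\delta=\Phi(\Delta/(\sigma\sqrt2))-\frac12$.

### 4.2 Parameter selection

The values $L$ and $\varepsilon$ depend only on $n$ and $D$. The method does not use $m$, $\delta$, the modules, or the number of subgroups.

It suffices to check (1) for intervals with integer endpoints in $[-n,n]$ and for the least admissible $t$. There are polynomially many features, and at most $K^6$ statistics (2). The running time is therefore polynomial.

### 4.3 Theoretical part

The letter $c$ denotes positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

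#### 4.3.1 Mathematical background

**Concentration.** We use three standard inequalities [21]. Let $V$ count the genes $x$ for which an event depending only on the values of gene $x$ occurs, and let $\mu=\mathbb EV$. Then $V$ is a sum of independent module totals in $[0,D]$, with variance at most $D\mu$.

By Bernstein's inequality, $|V-\mu|\le\sqrt{2D\mu t}+Dt$ with probability at least $1-2e^{-t}$. This implies $|\sqrt V-\sqrt\mu|\le2\sqrt{Dt}$. Taking $t=16\ell$ gives
$$\mathbb P\big(|\sqrt V-\sqrt\mu|>0.8\sqrt L\big)\le n^{-20}.\tag{3}$$
If only $w$ genes are counted, Hoeffding's inequality gives
$$\mathbb P\big(|V-\mu|>0.9\sqrt{wL}\big)\le2e^{-1.62L/D}\le n^{-20}.\tag{4}$$
Finally, suppose a function of independent inputs changes by at most $u_i$ when input $i$ changes. By McDiarmid's inequality, it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_iu_i^2)$.

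**The latent scale.** Let both pilots have law $\mathbb P_A$, and write $F_x=F_x^A$. For intervals $H,H_1,H_2$, put
$$v(H)=\big(\mathbb P_A(X_x\in H)\big)_{x\le n},\qquad \Lambda(H_1,H_2)=\langle v(H_1),v(H_2)\rangle.$$
Thus $\Lambda$ is symmetric, and it is the expectation of
$$\hat\Lambda(H_1,H_2)=\#\{x:P_x\in H_1,\ P'_x\in H_2\}.$$
Define the pseudometric
$$\rho(y,y')=\Big(\sum_x\big(F_x(y)-F_x(y')\big)^2\Big)^{1/2}.$$
It equals $\|v(H)\|$ for the interval $H$ between $y$ and $y'$. Since $v$ is additive and has nonnegative entries, $\|v(\cdot)\|$ is monotone and subadditive.

Applying $y\mapsto\sum_xF_x(y)$ to all coordinates preserves the ranks almost surely, and preserves $\rho$. We may therefore assume that the marginals of $\mathbb P_A$ sum to Lebesgue measure on $[0,n]$. Then
$$\|v(H)\|^2\le\Lambda(H,\mathbb R)=\operatorname{length}(H\cap[0,n]).\tag{5}$$
Let $y_1<\dots<y_n$ and $y_1'<\dots<y_n'$ be the ordered values of the two pilots. For a set $S$ of genes, write $G^A_S(z)=\sum_{x\in S}F^A_x(z)$.

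**Lemma 4.2.** *With probability at least $1-n^{-10}$, the following event $\mathcal E$ holds. For all real intervals $H_1,H_2$, all integer intervals $W$, and all $z$,*
$$\Big|\sqrt{\hat\Lambda(H_1,H_2)}-\sqrt{\Lambda(H_1,H_2)}\Big|\le\sqrt L,\tag{6}$$
$$\big|\#\{x\in S(W):P'_x\le z\}-G^A_{S(W)}(z)\big|\le\sqrt{|W|L}.\tag{7}$$

*Proof.* Apply (3) to the at most $(n+1)^4$ rectangles in $[0,n]^2$ with integer corners. Rounding a rectangle inwards or outwards changes $\Lambda$ by at most $4$. It thus changes $\sqrt\Lambda$ by at most $2\le0.2\sqrt L$, which gives (6).

For (7), condition on $P$, which determines the sets $S(W)$. Apply (4) to every $W$ and every integer $z\in[0,n]$. Between consecutive integers, $G^A_{S(W)}$ changes by at most $1\le0.1\sqrt L$. A union bound finishes the proof. ∎

Taking one interval in (6) to be $\mathbb R$ gives two facts on $\mathcal E$, valid for either pilot.

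- **(G)** A subinterval of $[0,n]$ that contains no value of the pilot has length at most $L$.
- **(R)** Let $t\ge10^4L$ and $\sigma=\sqrt{tL}$, so that $100L\le\sigma\le t/100$. If one of $r(x)-a$ and $P_x-y_a$ lies in $[-2t,2t]$, then they differ by at most $3\sigma$.

For (R), the two offsets have the same sign, and the square roots of their absolute values differ by at most $\sqrt L$. The offsets therefore differ by at most $\sqrt L(2\sqrt{2t}+\sqrt L)\le3\sigma$.

#### 4.3.2 Accuracy of the alignment

Put $\kappa=1000\,\ell\sqrt L$.

**Theorem 4.3. Alignment.** *On $\mathcal E$, we have $\rho(y_{\hat g(b)},y'_b)\le\kappa$ for every rank $b$.*

The idea is that a false centre supplies a second axis of symmetry. Two reflections compose to a translation, and translation invariance forces more genes into a large square than (5) allows.

*Proof.* **Step 1: a centre exists.** Given $b$, use (G) to choose $a$ with $|y_a-y_b'|\le L$. For $J_1,J_2\subseteq[-t,t]$, put $H_1=y_a+J_1^{[3\sigma]}$ and $H_2=y_b'+J_2^{[3\sigma]}$. By (R), (6) and the symmetry of $\Lambda$,
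$$\sqrt{\nu_{ab}(J_1,J_2)}\le\sqrt{\hat\Lambda(H_1,H_2)}\le\sqrt{\hat\Lambda(H_2,H_1)}+2\sqrt L.$$
Moreover $H_2\subseteq y_a+J_2^{[4\sigma]}$ and $H_1\subseteq y_b'+J_1^{[4\sigma]}$. A second use of (R) gives $\hat\Lambda(H_2,H_1)\le\nu_{ab}(J_2^{[7\sigma]},J_1^{[7\sigma]})$. So $(a,b)$ is a centre.

**Step 2: a centre gives a translation inequality.** Let $(a,b)$ be any centre, and put $y=y_a$, $y'=y_b'$ and $\Delta=y'-y$. Let $t\ge10^4L$ and $J_1,J_2\subseteq[-t,t]$. We use (6) and (R), then (1) at scale $2t$, and then (R) and (6) again:
$$\begin{aligned}\sqrt{\Lambda(y+J_1,y'+J_2)}&\le\sqrt{\nu_{ab}(J_1^{[3\sigma]},J_2^{[3\sigma]})}+\sqrt L\\&\le\sqrt{\nu_{ab}(J_2^{[13\sigma]},J_1^{[13\sigma]})}+3\sqrt L\\&\le\sqrt{\Lambda(y+J_2^{[16\sigma]},y'+J_1^{[16\sigma]})}+4\sqrt L.\end{aligned}$$
Now exchange the two arguments in the last line. For closed intervals $H_1\subseteq[y-t,y+t]$ and $H_2\subseteq[y'-t,y'+t]$, we obtain
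$$\sqrt{\Lambda(H_1,H_2)}\le\sqrt{\Lambda\big((H_1+\Delta)^{[16\sigma]},(H_2-\Delta)^{[16\sigma]}\big)}+4\sqrt L.\tag{8}$$

**Step 3: doubling.** If $|\Delta|\le10^5L\ell^2$, then (5) gives $\rho(y,y')\le\kappa$. Otherwise set
$$\eta=1/\ell,\qquad t=\frac{\Delta^2}{256L\ell^2}.$$
Then $16\sigma=\eta|\Delta|$ and $t\ge390|\Delta|\ge10^4L$. Let $p$ be the largest integer with $48\cdot2^p|\Delta|\le t$. Since $2^p\le|\Delta|\le n$, we have $1\le p\le\ell$.

Define $s_0=2$ and $s_{i+1}=\lceil2s_i/(1-\eta)\rceil$. We have $s_{i+1}+1\le2(s_i+1)/(1-\eta)$ and $(1-\eta)^\ell\ge1/4$. Hence $s_i\le12\cdot2^i$ for $i\le\ell$. Let $U_i$ be the closed interval with centre $y$ and radius $(1-\eta)s_i|\Delta|$. Note that $y'\in U_0$.

For $i<p$, apply (8) $s_i$ times, starting from $(U_i,U_i)$. This is allowed, because all the intervals stay within $2s_i|\Delta|\le t/2$ of $y$. The final two intervals are, in some order,
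$$H^-=[y-2s_i|\Delta|,\,y],\qquad H^+=[y,\,y+2s_i|\Delta|].$$
Thus $\|v(U_i)\|\le\sqrt{\Lambda(H^-,H^+)}+4s_i\sqrt L$. Both intervals lie in $U_{i+1}$, and they share only one point. Therefore
$$\|v(U_{i+1})\|^2\ge\|v(H^-)+v(H^+)\|^2\ge4\Lambda(H^-,H^+).$$
Together these inequalities give
$$2^{-i}\|v(U_i)\|\le2^{-i-1}\|v(U_{i+1})\|+48\sqrt L.$$
By (5) and the maximality of $p$,
$$2^{-2p}\|v(U_p)\|^2\le24\cdot2^{-p}|\Delta|\le24\cdot96\,\Delta^2/t=768^2L\ell^2.$$
Summing over $i<p$ yields $\rho(y,y')\le\|v(U_0)\|\le(768+48)\ell\sqrt L\le\kappa$. ∎

The bound is optimal up to logarithms for fixed $D$. For independent genes that are uniform on $[0,1]$, the ranks are independent of the order statistics and $\rho(y,y')=\sqrt n|y-y'|$. Every rank-based alignment then has an error of at least constant order at the median.

**Lemma 4.4.** *Assume $\mathcal E$. Let $I\subseteq[0,n]$ be a closed interval, and suppose that exactly $M\ge1$ genes have both pilot values in $I$. Then there is a window $W$ such that $S^*(W)$ contains these genes and $\sqrt{N(W)}\le3\sqrt M+27\kappa$.*

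*Proof.* For a closed interval $H$, let $H_\kappa$ be its closed $\kappa$-neighbourhood in $([0,n],\rho)$. It is an interval, and $\|v(H_\kappa)\|\le\|v(H)\|+2\kappa$. For $W=\{a,\dots,a'\}$, put $\overline W=[y_a,y_{a'}]$. We first show that
$$\big|\sqrt{N(W)}-\|v(\overline W)\|\big|\le3\kappa.\tag{9}$$

By Theorem 4.3, a gene of $S^*(W)$ has both pilot values in $\overline W_\kappa$. With (6), this gives the upper bound on $\sqrt{N(W)}$. For the lower bound, let $H$ be the possibly empty interval of points of $\overline W$ at $\rho$-distance more than $\kappa$ from both endpoints. Then $\|v(H)\|\ge\|v(\overline W)\|-2\kappa$. By Theorem 4.3, a gene with both pilot values in $H$ belongs to $S^*(W)$. Applying (6) proves (9).

Now let $W_0=\{a:y_a\in I_\kappa\}$. The set $S^*(W_0)$ contains the $M$ genes, and
$$\sqrt{N(W_0)}\le\|v(I)\|+5\kappa\le\sqrt M+6\kappa.$$
Choose a tier $s$ with $N(W_0)\le2^s\le2N(W_0)$. The interval $W_0$ meets at most two cells of this tier. Otherwise it would contain a cell and the index following it, which forces $N(W_0)>2^s$. So $W_0$ lies in a window $W$ of this tier.

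Apply (9) to the cells of $W$, (G) and (5) to the gap between them, and (9) to $W$ itself. This gives
$$\sqrt{N(W)}\le2(2^{s/2}+3\kappa)+\sqrt L+3\kappa\le3\sqrt M+27\kappa.\qquad∎$$

#### 4.3.3 Noise and signal in the mismatch distance

The next lemma holds for arbitrary pilots, whether or not they are replicates.

**Lemma 4.5.** *Conditionally on the pilots, $|T-\mathbb ET|\le\varepsilon$ with probability at least $1-2n^{-11}$.*

*Proof.* Fix a window, and move one gene $x$ in the ranking of one sample. The rank of any other gene within any set changes by at most one. So at most $2N$ features of type (F1) change, and none do if $x\notin S$. The same holds for (F2), with $S^*$ in place of $S$.

For (F3), fix $i$ and consider the ordered pairs with rank difference in $\{1,\dots,i\}$. Deleting $x$ removes at most $2i$ such pairs and creates at most $i$. Moving $x$ therefore changes at most $6i$ features with this index. Their total weight over all $i$ is at most $6\lambda\sum_{i\le n}(i+1)^{-1}\le6\lambda\ell$.

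The total weight of the changed features is thus at most
$$u_x=\sum_{W:\,N(W)\ge2}\Big(2\cdot\mathbf 1\{x\in S(W)\}+(2+6\ell)\lambda_W\mathbf 1\{x\in S^*(W)\}\Big).$$
Within one of the $2\ell$ partitions, the sets $S(W)$ are disjoint and $\sum_W\lambda_W^2N(W)\le n$. That partition contributes a vector of norm at most $(4+6\ell)\sqrt n\le8\ell\sqrt n$. Hence $\|u\|\le16\ell^2\sqrt n$.

By (2), changing one module in one of the four samples changes $T$ by at most the sum of $u_x$ over that module. (On the null set of ties, break them by gene index.) The squares of these bounds sum to at most $4D\|u\|^2\le1024D\ell^4n$. McDiarmid's inequality gives a failure probability of at most $2e^{-8\ell}\le2n^{-11}$. ∎

For the rest of this subsection, the pilots come from $A$, the subgroup $B$ is different from $A$, and
$$\gamma=\delta/4,\qquad 33\sqrt D\le\delta\sqrt n.\tag{10}$$
If $X,Z\in A$ and $X',Z'\in B$, the conditional mean of $T$ is
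$$Q=\sum_f\omega_f\,(\mathbb E_Af-\mathbb E_Bf)^2.$$
Fix a reversed pair, named so that $\mathbb P_A(X_j>X_k)-\mathbb P_B(X_j>X_k)\ge\delta$. Let $Q_{jk}$ be the part of $Q$ that comes from features whose gene indices lie in $\{j,k\}$. Disjoint pairs give disjoint parts of this nonnegative sum.

**Lemma 4.6.** *There are a deterministic interval $I=[z_0,z_1]\subseteq[0,n]$ and a number $z_*$ such that genes $j$ and $k$ each fall in $I$ with $\mathbb P_A$-probability at least $\gamma$, and*
$$F_j^B(z_*)\ge F_j^A(z_1)+\gamma,\qquad F_k^B(z_*)\le F_k^A(z_0)-\gamma.$$

*Proof.* Let $\phi_A=F_k^A\circ(F_j^A)^{-1}$, where the inverse is the quantile function, and define $\phi_B$ likewise. The two genes are independent, so $\mathbb P_A(X_j>X_k)=\int_0^1\phi_A$, and similarly for $B$. Hence
$$\int_0^{1-2\gamma}\big(\phi_A(s)-\phi_B(s+2\gamma)\big)\,ds\ge\delta-2\gamma=2\gamma.$$
Choose $s\in(0,1-2\gamma)$ at which the integrand is at least $2\gamma$. Put $z=(F_j^A)^{-1}(s)$ and $z_*=(F_j^B)^{-1}(s+2\gamma)$. By continuity, there are $z_0<z<z_1$ with $F_k^A(z_0)=F_k^A(z)-\gamma$ and $F_j^A(z_1)=s+\gamma$. These points have the required properties. ∎

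Call the pair *captured* if both genes have both pilot values in $I$. This has probability at least $\gamma^4$.

**Lemma 4.7.** *If $j,k\in S^*(W)$ for a window $W$, then $Q_{jk}\ge c\,\delta^3\sqrt w/(N\sqrt D)$.*

*Proof.* Write $r_j,r_k$ for the ranks within $S^*$ in a fresh sample. Let $\partial$ denote an expectation under $A$ minus the same expectation under $B$. Set
$$q_2=\frac1N\sum_{x\in\{j,k\}}\sum_{\tau=1}^N\big(\partial\mathbf 1\{r_x\le\tau\}\big)^2,\qquad q_3=\sum_{i=1}^n\frac{(\partial\mathbf 1\{0<r_j-r_k\le i\})^2}{i(i+1)}.$$
Then $Q_{jk}\ge\lambda(q_2+q_3)$.

Let $h=\lceil32\sqrt{DN}/\delta\rceil$. By (10), $\sqrt N\le h\le n$. The function $\theta(u)=\min\{1,(u-1)_+/h\}$ is $1/h$-Lipschitz. For integers $u$,
$$\theta(u)=\frac1h\sum_{i=1}^h\mathbf 1\{u>i\},\qquad \mathbf 1\{u>0\}=\frac1h\sum_{i=1}^h\mathbf 1\{0<u\le i\}+\theta(u).$$
Apply $\partial$ to the second identity at $u=r_j-r_k$. Cauchy–Schwarz gives
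$$\delta\le\sqrt{2hq_3}+|\partial\theta(r_j-r_k)|.\tag{11}$$

Next we replace the two ranks by independent ones. Under $\mathbb P_A$, put $\xi_j=G^A_{S^*}(X_j)$ and condition on the module of $j$. That module contributes at most $\min(D,N)\le\sqrt{DN}$ to $|r_j-\xi_j|$. The other modules contribute a centred sum with variance at most $DN$. So $\mathbb E|r_j-\xi_j|\le2\sqrt{DN}$, and the same holds for $k$.

Let $\tilde r_k,\tilde\xi_k$ be computed from an independent copy of the sample. The pairs $(\xi_j,\xi_k)$ and $(\xi_j,\tilde\xi_k)$ have the same law. Therefore
$$\big|\mathbb E_A\theta(r_j-r_k)-\mathbb E_A\theta(r_j-\tilde r_k)\big|\le8\sqrt{DN}/h\le\delta/4.$$
The same argument applies under $\mathbb P_B$.

In $\mathbb E\theta(r_j-\tilde r_k)$, change the laws of the two independent variables from $A$ to $B$ one at a time. Given the other variable, each change is an average of $h$ consecutive differences of distribution functions. By Cauchy–Schwarz,
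$$|\partial\theta(r_j-\tilde r_k)|\le\sqrt{2Nq_2/h}\le\sqrt{2hq_2}.$$
Now (11) gives $\delta/2\le2\sqrt{h(q_2+q_3)}$. Thus $q_2+q_3\ge\delta^2/(16h)\ge c\delta^3/\sqrt{DN}$. Multiplying by $\lambda$ proves the lemma. ∎

**Lemma 4.8.** *On $\mathcal E$, every captured pair satisfies $Q_{jk}\ge c\,\delta^3/(\kappa\sqrt D)$.*

*Proof.* Apply Lemma 4.4 to the interval $I$ of Lemma 4.6, and let $M$ and $W$ be as given there. Then $j,k\in S^*(W)$. Put $e=\sqrt{wL}$. There are three cases.

*Case 1: $M\le\kappa^2$.* Then $N\le900\kappa^2$. Since $w\ge N$, we have $\sqrt w/N\ge1/(30\kappa)$, and Lemma 4.7 applies.

*Case 2: $\kappa^2<M<18e$.* Then $N\le900M\le16200\sqrt{wL}$. So $\sqrt w/N\ge c/\kappa$, and Lemma 4.7 applies again.

*Case 3: $M>\kappa^2$ and $M\ge18e$.* Again $N\le900M$. Here we use (F1). The $M$ genes with both pilot values in $I$ give $M$ distinct elements of $R$. By (7), these lie in $[G^A_S(z_0)-e,\ G^A_S(z_1)+e]$.

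Discard those within distance $e$ of $G^A_S(z_0)$, $G^A_S(z_1)$ or $G^B_S(z_*)$. At most $3(2e+1)\le M/2$ are discarded. Each remaining $\tau$ satisfies
$$G^A_S(z_0)+e<\tau<G^A_S(z_1)-e,\qquad|\tau-G^B_S(z_*)|>e.$$

Consider a fresh sample from $A$. By (4), more than $\tau$ genes of $S$ lie below $z_1$, except with probability $n^{-20}$. In that case $X_j>z_1$ implies $r_S(j)>\tau$. Likewise, except with probability $n^{-20}$, fewer than $\tau$ genes of $S$ lie below $z_0$, and then $X_k\le z_0$ implies $r_S(k)\le\tau$. Hence
$$\mathbb P_A(r_S(j)\le\tau)\le F_j^A(z_1)+n^{-20},\qquad\mathbb P_A(r_S(k)\le\tau)\ge F_k^A(z_0)-n^{-20}.$$
The same reasoning under $B$, at the point $z_*$, gives
$$\begin{aligned}\mathbb P_B(r_S(j)\le\tau)&\ge F_j^B(z_*)-n^{-20}&&\text{if }\tau>G^B_S(z_*)+e,\\ \mathbb P_B(r_S(k)\le\tau)&\le F_k^B(z_*)+n^{-20}&&\text{if }\tau<G^B_S(z_*)-e.\end{aligned}$$
By Lemma 4.6 and (10), one of the two features at $\tau$ has means differing by at least $\gamma-2n^{-20}\ge\gamma/2$. Therefore
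$$Q_{jk}\ge\frac M2\cdot\frac{\gamma^2}{4N}\ge c\delta^2,$$
which implies the claim. ∎

#### 4.3.4 Recovery and stability theorems

**Theorem 4.9. Exact recovery.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1$ and*
$$m\ge C\,\delta^{-7}D^{5/2}\sqrt n\,\ell^4.\tag{12}$$
*With probability at least $1-n^{-4}$, simultaneously for all increasing distortions of the samples:*

*(a) any two samples of the same subgroup are adjacent in $\mathcal G$;*

*(b) no edge joins two $(m,\delta)$-separated subgroups $A,B$ with $|A|\ge4$ and $|B|\ge2$.*

*In particular, suppose that the subgroups are pairwise $(m,\delta)$-separated, that each has at least two samples, and that at most one has fewer than four. Then $\mathcal G$ is the disjoint union of the complete graphs on the subgroups. For every filter function, the two-tier graph equals the one obtained from the true labels.*

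*Proof.* By Lemma 4.5, except with probability $2n^{-5}$, all of the at most $n^6$ statistics $T$ are within $\varepsilon$ of their conditional means. If $X$ and $X'$ have the same law, these means vanish by (2), whatever the other four samples are. This proves (a).

For (b), fix such subgroups $A,B$ and two pilots from $A$. Since $m\le n/2$, condition (12) implies (10) when $C$ is large.

Each of the $m$ reversed pairs shares a module with at most $2D-2$ others. We can therefore select at least $m/(2D)$ pairs, no two of which share a module. These are captured independently, each with probability at least $\gamma^4$. By Chernoff's bound, at least $m\gamma^4/(4D)$ are captured, except with probability $\exp(-m\gamma^4/(16D))\le n^{-10}$.

When this event and $\mathcal E$ both hold, Lemma 4.8 gives
$$Q\ge\frac{m\gamma^4}{4D}\cdot\frac{c\,\delta^3}{\kappa\sqrt D}\ge\frac{c\,m\,\delta^7}{D^2\ell^{3/2}}>2\varepsilon,$$
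provided $C$ is large enough. There are at most $n^3$ choices of the pilots and of $B$. So $Q>2\varepsilon$ for all of them, except with probability $2n^{-7}$.

Given $X\in A$ and $X'\in B$, choose distinct $P,P',Z\in A\setminus\{X\}$ and $Z'\in B\setminus\{X'\}$. Then $T\ge Q-\varepsilon>\varepsilon$, so $X$ and $X'$ are not adjacent. The total failure probability is at most $2n^{-5}+2n^{-7}\le n^{-4}$.

Finally, when a disjoint union of complete graphs is restricted to a subset of its vertices, the components are the nonempty traces of those graphs. This identifies the local clusters. ∎

**Corollary 4.10. Stability.**

*(i) Applying a strictly increasing function to each sample never changes $\mathcal G$.*

*(ii) With probability at least $1-n^{-4}$, conclusions (a) and (b) hold simultaneously for every subcollection of the samples, with subgroup sizes counted in that subcollection.*

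*(iii) Suppose that $K\le n/4$ and that $m$ is at least eight times the bound in (12). If each gene is kept independently with probability $1/2$, then (a) and (b) hold for the reduced data with probability $1-O(n^{-4})$.*

*Proof.* Part (i) holds because only ranks are used. Part (ii) holds because the preceding proof controls every choice of six samples, and $\varepsilon$ does not depend on $K$.

For (iii), at least $n/4$ genes survive, and at least $m/8$ reversed pairs survive for each separated pair of subgroups, except with probability $e^{-n/8}+n^2e^{-m/32}$. Apply Theorem 4.9 conditionally on the selection. ∎

#### 4.3.5 Optimality

**Theorem 4.11. Lower bounds.** *Let $D=1$, let the samples be observed without distortion, and fix a partition of the $K$ samples into nonempty sets $A,B$. Consider any test between the hypothesis that all samples share one profile law and the hypothesis that $A,B$ are $(m,\delta)$-separated subgroups.*

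*(a) If $\delta=1$ and $m\le2^{-K/2}\sqrt n/4$, its worst-case error probability is at least $3/8$.*

*(b) If $|B|=1$, $\delta=1/2$ and $m=\lfloor n/2\rfloor$, its worst-case error probability is at least $1/2$.*

*Proof.* Let $n_0=\lfloor n/2\rfloor$. For $i\le n_0$, let gene $2i-1$ be uniform on $(3i+1,3i+2)$ in every sample. Call gene $2i$ *low* if it is uniform on $(3i,3i+1)$, and *high* if it is uniform on $(3i+2,3i+3)$. A leftover gene is uniform on $(0,1)$. Under the null law $\mathbb P_0$, each gene $2i$ follows the equal mixture of low and high.

(a) We use the second moment method [22]. Choose a uniformly random set $\Gamma$ of $m$ indices. For $i\in\Gamma$, make gene $2i$ high in $A$ and low in $B$. Every $\Gamma$ gives $(m,1)$-separated subgroups. Let $\mathbb P_1$ be the mixture of these laws.

The likelihood ratios of $\Gamma$ and $\Gamma'$ have inner product $2^{K|\Gamma\cap\Gamma'|}$ in $L^2(\mathbb P_0)$. A given set of $s$ indices lies in $\Gamma'$ with probability at most $(m/n_0)^s$. Expanding over the subsets of $\Gamma$ gives
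$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E\,2^{K|\Gamma\cap\Gamma'|}\le\Big(1+\frac{2^Km}{n_0}\Big)^m\le e^{3/16}<\frac54.$$
The total variation distance is therefore at most $1/4$, and the two error probabilities sum to at least $3/4$.

(b) Keep the null law for $A$. Define the law of $B$ by making each gene $2i$ high or low according to an independent fair coin. Every outcome gives $(n_0,1/2)$-separated subgroups. Since $B$ has one sample, the mixture of these alternatives is exactly $\mathbb P_0$. ∎
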